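# Sharper Worst-Case Regret Bounds for Randomized Least-Squares Value Iteration via a Wide Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the worst-case regret of randomized least-squares value iteration (RLSVI) in tabular finite-horizon Markov decision processes. With independent, mean-zero Gaussian noise, the best known bound is $\tilde O(H^2S\sqrt{AT})$, proved by Agrawal, Chen and Jiang for the clipped algorithm C-RLSVI. We retune that algorithm so that exploration is driven by its sampled prior, and prove a high-probability bound with leading term $\tilde O(H^{5/4}S^{3/4}\sqrt{AT})$. When every action is listed twice, the same algorithm attains the minimax rate $\tilde O(H\sqrt{SAT})$. A lazy variant satisfies both bounds for every $T$, with no lower-order term.

## 1 Introduction

RLSVI (Osband et al., 2016) explores by fitting a value function to perturbed rewards, regularizing it toward a randomly drawn prior, and acting greedily. Consider a problem with $S$ states, $A$ actions, horizon $H$ and $T$ steps in total. Russo (2019) bounded the expected regret of RLSVI by $\tilde O(H^{5/2}S^{3/2}\sqrt{AT})$, where $\tilde O$ omits logarithmic factors. Agrawal et al. (2021) added clipping and obtained $\tilde O(H^2S\sqrt{AT})$ with high probability. They asked whether the gap to the lower bound $\Omega(H\sqrt{SAT})$ (see Domingues et al., 2021) can be closed.

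The difficulty is that independent perturbations average out over the $HS$ decisions of a policy, whereas estimation errors at adaptively chosen sample sizes need not. Both analyses compensate by multiplying the noise by $\sqrt{HS}$, and the regret inherits this factor. The later randomized algorithms that reach the lower bound correlate the noise, shift it upward, or maximize over many samples.

In this work the noise stays independent and centered, and we change how it decays. A wide prior produces noise of order $1/n$ after $n$ visits, in place of $1/\sqrt n$. With this decay the regret pays only the square root of the inflation factor.

**Significance of Our Results**

- With only its two variances and its clipping threshold changed, C-RLSVI has regret $\tilde O(H^{5/4}S^{3/4}\sqrt{AT}+H^3S^2A)$. The leading term improves by $H^{3/4}S^{1/4}$. To our knowledge, it is the first that is sublinear in $S$ for RLSVI with independent, centered noise.
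- Ties between optimal actions remove the need for inflation. Listing each action twice creates such ties in any problem and gives the minimax rate, without variance estimates.
- A lazy variant removes the additive term. The published minimax bounds for randomized exploration that we know of all need a polynomial burn-in.

**Related Works** Xiong et al. (2022) reach the minimax rate with one Gaussian seed shared by all state-action pairs. Agrawal and Jia (2017), Ishfaq et al. (2021) and Tiapkin et al. (2022) maximize over enough samples to make optimism highly probable. Our duplication of actions is a two-copy relative of their idea. Hu et al. (2023) clip samples from below, so that their perturbations are nonnegative. Goo and Hong (2026) prove a minimax bound for posterior sampling, but for Bayesian regret. Random priors as a source of exploration were advocated by Osband et al. (2018).

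We borrow two ideas from bonus-based methods. Lee and Oh (2025) showed that a deterministic bonus of order $1/n$ attains the minimax rate through *quasi-optimism*, that is, optimism up to a controlled error. Zhang et al. (2024) removed the burn-in by combining doubling with a union bound over visit-count profiles. We do not optimize logarithmic factors, for which see Zamir et al. (2026).

## 2 Preliminaries

**Markov Decision Processes** The MDP has state space $\mathcal S$, action space $\mathcal A$, horizon $H$ and a fixed initial state $s_1$. Throughout, $x=(h,s,a)$ denotes one of the $N=HSA$ step-state-action triples. Playing $x$ returns a pair $(r,s')$ from a fixed unknown law, where $r\in[0,1]$ has mean $R_x$ and $s'\sim P_x$. For $f:\mathcal S\to\mathbb R$, we write $P_xf$ and $\mathbb V_x(f)$ for the mean and variance of $f(s')$.

Policies are deterministic and may depend on $h$. The value functions $V_h^\pi$, $V_h^*$ and $Q_h^*$ have their usual meanings and vanish at $h=H+1$. Action $a$ is *optimal at* $(h,s)$ if $Q_h^*(s,a)=V_h^*(s)$. Let $d^\pi(x)$ be the probability that $\pi$ visits $x$, so that $\sum_xd^\pi(x)=H$.

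**Regret** The learner plays policies $\pi^1,\dots,\pi^K$, for $T=KH$ steps in total. Its regret is
$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big)(s_1).$$

**Empirical MDP** Let $n_x^k$ count the visits to $x$ before episode $k$, and let $(r_{x,i},s'_{x,i})$ be the outcome of the $i$th visit. The algorithm uses the first $m_x^k$ outcomes, where $m_x^k=n_x^k$ except in the lazy variant. Dropping the index $k$, set
$$\hat R_x=\frac{1}{m_x+1}\sum_{i\le m_x}r_{x,i},\qquad \hat P_xf=\frac1{m_x+1}\sum_{i\le m_x}f(s'_{x,i}).$$

## 3 C-RLSVI with a Wide Prior

Fix $\kappa\ge1$ and any $\nu\in[0,\sqrt H]$, and let
$$\lambda_k=\sqrt{\frac{\kappa Hk}{SA}},\qquad \alpha_k=\frac{\lambda_k}{H}.$$
These parameters depend on neither $K$ nor the confidence level.

> **Algorithm 1.** In episode $k$, set $\bar V_{H+1}=0$ and do the following for $h=H,\dots,1$.
>
> 1. Draw $Q_h^{\rm pri}\sim\mathcal N(0,\lambda_k^2I)$.
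> 2. Form $\mathcal D_h$ by adding fresh independent $\mathcal N(0,\nu^2)$ noise to each reward in the step-$h$ data.
> 3. Let $\hat Q_h$ minimize $\sum_{(s,a,r,s')\in\mathcal D_h}\big(Q(s,a)-r-\bar V_{h+1}(s')\big)^2+\|Q-Q_h^{\rm pri}\|_2^2$.
> 4. If $m_x\le\alpha_k$, call $x$ *clipped* and set $\bar Q_h(s,a)=H-h+1$. Otherwise set $\bar Q_h(s,a)=\hat Q_h(s,a)$.
> 5. Set $\bar V_h(s)=\max_a\bar Q_h(s,a)$.
>
> Then play the policy $\pi^k$ that is greedy for $\bar Q$, breaking ties in a fixed order.

This is the algorithm of Agrawal et al. (2021), who take both variances and the threshold of order $H^3S$, up to logarithms. We widen the prior while keeping weight one on the regularizer, so $\hat Q_h$ is no longer a Bayesian posterior sample.

The *lazy variant* makes two changes. It uses only the first $m_x=2^{\lfloor\log_2n_x\rfloor}$ outcomes of $x$, with $m_x=0$ if $n_x=0$. It also projects $\bar V_h(s)$ onto $[0,2H]$. Let $\tau$ denote this projection for the lazy variant, and the identity for Algorithm 1.

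Both versions have a closed form. For $z\in\mathbb R^N$, define $V^z_{H+1}=0$ and
$$Q_h^z(s,a)=\begin{cases}H-h+1,&x\text{ clipped},\\ \hat R_x+\hat P_xV_{h+1}^z+\sigma_xz_x,&\text{otherwise},\end{cases}\qquad V_h^z(s)=\tau\big(\max_aQ_h^z(s,a)\big),\tag{1}$$
where
$$\sigma_x=\frac{\sqrt{\lambda_k^2+m_x\nu^2}}{m_x+1}.$$
Let $\pi^z$ be greedy for $Q^z$. Solving step 3 coordinate by coordinate shows that $(\bar Q,\bar V,\pi^k)=(Q^Z,V^Z,\pi^Z)$ for a fresh $Z\sim\mathcal N(0,I)$.

## 4 Main Results

Each bound below holds with probability at least $1-\delta$, for any $K\ge1$ and $\delta\in(0,1)$. Theorem 12 gives the logarithmic factors.

**Theorem 1.** *On every MDP, Algorithm 1 with $\kappa=\sqrt{HS}$ satisfies*
$$\mathrm{Reg}(K)=\tilde O\big(H^{5/4}S^{3/4}\sqrt{AT}+H^3S^2A\big).$$

This is the worst case of a bound that improves when optimal actions are tied. To *list each action twice* is to run the algorithm on the action set $\mathcal A\times\{1,2\}$, where both copies of $a$ execute $a$ and each copy keeps its own data.

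**Theorem 2.** *Suppose that the optimal action is unique at no more than $\kappa^2$ pairs $(h,s)$. Then Algorithm 1 satisfies*
$$\mathrm{Reg}(K)=\tilde O\big(\sqrt\kappa\,H\sqrt{SAT}+H^3S^2A\big).$$
*In particular, on every MDP, listing each action twice and taking $\kappa=1$ gives regret $\tilde O(H\sqrt{SAT}+H^3S^2A)$.*

**Theorem 3.** *For the lazy variant, Theorems 1 and 2 hold without the term $H^3S^2A$.*

**Comparison with Agrawal et al. (2021)** Their full bound is $\tilde O(H^2S\sqrt{AT}+H^5S^2A)$. Theorem 1 improves both terms, while still drawing one independent, centered perturbation per triple. The ratio of the leading term to the lower bound falls from $H\sqrt S$ to $(HS)^{1/4}$.

**Comparison with Xiong et al. (2022) and Tiapkin et al. (2022)** The former prove $\tilde O(H\sqrt{SAT}+H^4S^2A)$ using a shared seed and empirical variances. The latter prove $\tilde O(H\sqrt{SAT}+H^3S^2A)$ using logarithmically many samples per triple. These bounds reach the minimax rate once $T\gtrsim H^6S^3A$ and $T\gtrsim H^4S^3A$, respectively. Theorem 1 uses none of these devices and has a larger leading term. With actions listed twice, Theorem 3 gives $\tilde O(\min\{H\sqrt{SAT},T\})$ for every $T$.

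**Comparison with Lee and Oh (2025) and Zhang et al. (2024)** Their bonuses are positive, so underestimation can be controlled one step at a time. Each of our perturbations is negative half of the time. We obtain quasi-optimism only with constant probability, by a symmetry argument applied to the whole recursion (1).

## 5 Proof Outline

This section states the three main lemmas. Complete proofs are in the appendix. We assume the hypothesis of Theorem 2 throughout, which always holds for $\kappa=\sqrt{HS}$.

**Notations** Let
$$L=\log(30S^2AT/\delta),\qquad\Lambda=\lambda_K,\qquad\epsilon_k=\kappa LH^2/\lambda_k .$$
Episode $k$ is *active* if $\lambda_k\ge8\kappa H$. An inactive episode has regret at most $H\le8\epsilon_k$.

**High probability events** Appendix A defines a confidence event $\mathcal C_k$, determined by the history before episode $k$, and a good event $\mathcal G$ of probability at least $1-\delta$.

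**Optimism** We compare $\bar V$ with a risk-averse value $U$ that satisfies $U_1(s_1)\ge V_1^*(s_1)-\epsilon_k$. The empirical backup of $U$ falls short of $U$ by at most $\sigma_x/(4\kappa)$. Shifting $\kappa^2$ standard Gaussians by $1/(4\kappa)$ changes their joint law very little. At a tied state, the maximum of two Gaussians absorbs the shift.

**Lemma 4.** *Let $k$ be active, and fix a history on which $\mathcal C_k$ holds. For $Z\sim\mathcal N(0,I)$,*
$$\mathbb P\big(V_1^Z(s_1)\ge V_1^*(s_1)-\epsilon_k\big)\ge1/3 .$$

### 5.1 Regret as Sum of Estimation and Pessimism

The regret of episode $k$ is the pessimism term $(V_1^*-\bar V_1)(s_1)$ plus the estimation term $(\bar V_1-V_1^{\pi^k})(s_1)$. We bound both through a cost $c_k(x)$, defined in (4), whose main part is of order $L\Lambda/(m_x+1)$.

### 5.2 Bound on the Pessimism Term

Following Abeille and Lazaric (2017), Russo (2019) and Zanette et al. (2020), we compare the actual noise with an independent draw that satisfies the event in Lemma 4. Let $\tilde d^k$ be the occupancy of that draw's greedy policy, and let $d^k=d^{\pi^k}$.

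**Lemma 5.** *On $\mathcal G$, every active episode satisfies*
$$(V_1^*-\bar V_1)(s_1)\le\epsilon_k+4\sum_x\tilde d^k(x)c_k(x).$$

### 5.3 Bound on the Estimation Term

**Lemma 6.** *On $\mathcal G$, every active episode satisfies*
$$(\bar V_1-V_1^{\pi^k})(s_1)\le\frac14(V_1^*-V_1^{\pi^k})(s_1)+\frac{10H^2}{\Lambda}+4\sum_xd^k(x)c_k(x).$$

### 5.4 Final High-Probability Regret Bound

By Lemma 4, the conditional mean of $\tilde d^k$ is at most three times that of $d^k$. Both cost sums therefore reduce to harmonic series. Up to logarithms and the additive term, the regret is at most
$$\frac{\kappa H^2K}{\Lambda}+HSA\,\Lambda .$$
The inflation factor $\kappa$ enters only one of the two terms, so balancing them costs $\sqrt\kappa$.

## 6 Discussions and Conclusions

A wide prior improves the worst-case guarantee of C-RLSVI in both $H$ and $S$, and two copies of each action bring it to the minimax rate up to logarithms. With a single copy we remain a factor $(HS)^{1/4}$ above the lower bound, and we do not know whether that factor is necessary. The tuning is also specific to worst-case regret. Because $\lambda_k$ and $\alpha_k$ grow like $\sqrt k$, it should not be expected to give logarithmic regret on easy instances.

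## Appendix A: Notations, Constants and Definitions

### A.1 Constants and Probability Space

Let $\ell=2\sqrt L$, $J=\lceil3L\rceil$ and $\eta_k=8\kappa L/\lambda_k$. Since $L>3$, we have $2\le\ell\le2L$ and $J+2\le e^L$. Set $B=6H^2\ell$ for Algorithm 1 and $B=2H$ for the lazy variant. From $\nu^2\le H$ and the AM–GM inequality,
$$\frac{\lambda_k}{m_x+1}\le\sigma_x\le\frac{\lambda_k}{m_x+1}+\sqrt{\frac H{m_x+1}}\le\frac{2\Lambda}{m_x+1}+\frac H\Lambda.\tag{2}$$

For each $x$, draw in advance a *stack* of $K$ independent outcomes $(r_{x,i},s'_{x,i})$, and let the $i$th visit return the $i$th entry. The stacks are mutually independent. Independently of them, draw i.i.d. vectors $Z^{k,j}\sim\mathcal N(0,I)$ for $k\le K$ and $0\le j\le J$. The algorithm uses $Z^{k,0}$ in (1), and the other vectors serve only the analysis. This construction preserves the law of the policies and trajectories. Let $\mathcal F_k$ be generated by the trajectories and Gaussian vectors of episodes $1,\dots,k$.

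### A.2 Synthetic Quantities

**Risk-averse value.** For episode $k$, define the deterministic functions $U_{H+1}=0$ and
$$U_h(s)=\min_{a\text{ optimal at }(h,s)}\ -\frac1{\eta_k}\log\mathbb E_x\,e^{-\eta_k(r+U_{h+1}(s'))}.$$
This is the exponential-utility recursion of Howard and Matheson (1972). Let $\mathcal C_k\in\mathcal F_{k-1}$ be the event that, in episode $k$,
$$\hat R_x+\hat P_xU_{h+1}\ge U_h(s)-\frac{\sigma_x}{4\kappa}\quad\text{whenever $a$ is optimal at }(h,s).\tag{3}$$

**Comparison draw.** Let $\mathcal O_k=\{z:V_1^z(s_1)\ge V_1^*(s_1)-\epsilon_k\}$, a set determined by $\mathcal F_{k-1}$. If $k$ is active and $\mathcal C_k$ holds, let $j_k$ be the first $j\in\{1,\dots,J\}$ with $Z^{k,j}\in\mathcal O_k$, provided there is one. Let $\tilde d^k$ be the occupancy $d^\pi$ of the policy $\pi=\pi^{Z^{k,j_k}}$. Set $\tilde d^k=0$ whenever $j_k$ is undefined.

**Test functions.** Episode $k$ has $J+2$ test functions at each step:
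$$G_h=V_h^*-V_h^{\pi^k},\qquad\Delta_h=(\bar V_h-V_h^{\pi^k})_+,\qquad W_h^j=(V_h^{Z^{k,j}}-\bar V_h)_+\quad(1\le j\le J).$$
We assign the range $b=H$ to $G_h$, and $b=B$ to the others.

**Cost.** Lemma 10 constructs random variables $\Gamma_x\ge0$ that do not depend on $k$. Put
$$c_k(x)=\ell\sigma_x+\frac{L\Lambda+B\Gamma_x}{m_x+1}.\tag{4}$$
Also let $v_x$ be the variance of $r+V_{h+1}^*(s')$ at $x$.

### A.3 Events

The good event $\mathcal G$ is the event that the following hold for all active $k$ and all $x$.

- **(G1)** $|Z_x^{k,j}|\le\ell$ for all $j$.
- **(G2)** $\mathcal C_k$ holds and $j_k$ is defined.
- **(G3)** $\displaystyle\xi_x:=\hat R_x+\hat P_xV_{h+1}^*-Q_h^*(s,a)\le\frac{v_x}\Lambda+\frac{L\Lambda}{m_x+1}$.
- **(G4)** Every test function $f$ of episode $k$ at step $h+1$ satisfies
$$|(\hat P_x-P_x)f|\le\frac{\mathbb V_x(f)}{16b}+\frac{b\,\Gamma_x}{m_x+1}.$$
Moreover, $\sum_x\Gamma_x\le10NSL$ for Algorithm 1, and $\sum_x\Gamma_x\le65NL^2$ for the lazy variant.
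- **(G5)** $\displaystyle\sum_{i=1}^K\frac{d^i(x)+\tilde d^i(x)}{m_x^i+1}\le68L$.

## Appendix B: Proof of Optimism

**Lemma 7.** *We have $0\le U_h\le H-h+1$ and $U_1(s_1)\ge V_1^*(s_1)-\epsilon_k$.*

*Proof.* The range follows by backward induction. The minimizing actions in the definition of $U$ form an optimal policy. Its total reward $X$ lies in $[0,H]$ and has mean $V_1^*(s_1)$. Unrolling the recursion and applying Hoeffding's lemma gives
$$e^{-\eta_kU_1(s_1)}=\mathbb Ee^{-\eta_kX}\le e^{-\eta_kV_1^*(s_1)+\eta_k^2H^2/8}.$$
Finally, $\eta_kH^2/8=\epsilon_k$. ∎

**Lemma 8.** *Let $M$ be the maximum of two independent standard Gaussians. There is a function $Y$ of $M$ such that $Y\le M-1/4$ and the law of $Y$ is symmetric about zero.*

*Proof.* Let $\Phi$ and $\varphi$ be the standard Gaussian distribution function and density. Put $c=1/4$ and $g(t)=\Phi(c+t)^2+\Phi(c-t)^2$. Since $\log\Phi$ is increasing and concave, for $t\ge0$,
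$$\log\frac{\Phi(c+t)}{\Phi(c-t)}\ge\log\frac{\Phi(c)}{\Phi(c-t)}\ge t\,\frac{\varphi(c)}{\Phi(c)}\ge\frac t2=\log\frac{\varphi(c-t)}{\varphi(c+t)}.$$
Here we used $\varphi(c)>0.38$ and $\Phi(c)<0.6$. It follows that $g'(t)\ge0$ for $t\ge0$. As $g$ is even and tends to $1$ at infinity, $g\le1$ everywhere.

Let $X=M-c$. The inequality $g\le1$ says that $\mathbb P(-X\ge t)\le\mathbb P(X\ge t)$ for all $t$. Hence the quantile function $q$ of $X$ satisfies $-q(1-u)\le q(u)$. The variable $\omega=\Phi(M)^2$ is uniform on $(0,1)$, and $X=q(\omega)$. Take $Y=\frac12\big(q(\omega)-q(1-\omega)\big)$. ∎

**Proof of Lemma 4.**

*Step 1: a random optimal policy.* If the optimal action at $(h,s)$ is unique, let $\pi_h^\circ(s)$ be that action. Otherwise fix two optimal actions in advance, and let $\pi_h^\circ(s)$ be the one with the larger coordinate of $Z$. Put
$$u_{h,s}=Z_{(h,s,\pi_h^\circ(s))}-\frac1{4\kappa}.$$
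By exchangeability, the larger of two i.i.d. Gaussians is independent of which one attains it. Distinct pairs $(h,s)$ use disjoint coordinates of $Z$. So the $u_{h,s}$ are mutually independent, and $u$ is independent of $\pi^\circ$. From now on we condition on $\pi^\circ$.

*Step 2: an odd, monotone lower bound.* Let $\psi$ be the identity for Algorithm 1, and the projection onto $[-H,H]$ for the lazy variant. In both cases,
$$\tau(w+t)\ge w+\psi(t)\qquad\text{for }w\in[0,H],\ t\in\mathbb R.\tag{5}$$
Indeed, in the lazy case $\tau(w+t)-w$ is the projection of $t$ onto $[-w,2H-w]$, whose endpoints are at least $-H$ and $H$ respectively.

For $y\in\mathbb R^{HS}$, define $F_{H+1}^y=0$ and, with $x=(h,s,\pi_h^\circ(s))$,
$$F_h^y(s)=\begin{cases}0,&x\text{ clipped},\\ \psi\big(\sigma_xy_{h,s}+\hat P_xF_{h+1}^y\big),&\text{otherwise}.\end{cases}$$
By induction, $F_h^y(s)$ is odd in $y$ and nondecreasing in each coordinate.

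We claim that $V_h^Z\ge U_h+F_h^u$. This is clear at step $H+1$. Assume it at step $h+1$. If $x$ is clipped, then $V_h^Z(s)\ge H-h+1\ge U_h(s)$. Otherwise, (1) and (3) give
$$Q_h^Z(s,\pi_h^\circ(s))\ge\hat R_x+\hat P_xU_{h+1}+\sigma_xZ_x+\hat P_xF_{h+1}^u\ge U_h(s)+\sigma_xu_{h,s}+\hat P_xF_{h+1}^u.$$
Applying the nondecreasing map $\tau$ and then (5) proves the claim. By Lemma 7, it remains to show that $F_1^u(s_1)\ge0$ with probability at least $1/3$.

*Step 3: symmetrization.* Replace each tied coordinate of $u$ by the symmetric variable of Lemma 8, and call the result $u'$. Since $\kappa\ge1$, we have $u'\le u$, and so $F_1^{u'}(s_1)\le F_1^u(s_1)$.

There are at most $\kappa^2$ other coordinates, each with law $\mathcal N(-1/(4\kappa),1)$. Let $u''$ be obtained from $u'$ by centering them. The Kullback–Leibler divergence between the laws of $u'$ and $u''$ is at most $\frac12\kappa^2(4\kappa)^{-2}=1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

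The vector $u''$ has independent symmetric coordinates and $F$ is odd, so $\mathbb P(F_1^{u''}(s_1)\ge0)\ge1/2$. Therefore $\mathbb P(F_1^u(s_1)\ge0)\ge3/8$. ∎

## Appendix C: Concentration of Events

We use two standard facts. First, if $X$ lies in an interval of length $b$ and $|\theta|\le1/b$, then
$$\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{\theta^2\mathrm{Var}(X)},\tag{6}$$
because $e^t\le1+t+t^2$ for $|t|\le1$. Second, if an adapted sequence satisfies $\mathbb E[e^{X_i}\mid\text{past}]\le1$, then Ville's inequality gives
$$\mathbb P\Big(\exists t:\ \sum_{i\le t}X_i>L\Big)\le e^{-L}.\tag{7}$$

**Lemma 9 (Bounded estimates).** *Under (G1), every test function of an active episode takes values in $[0,b]$. For the lazy variant this holds for all data, noise and episodes.*

*Proof.* The claim is immediate for $G_h$ and for the lazy variant. For Algorithm 1, an unclipped triple has $m_x>\lambda_k/H$, so $\sigma_x\le2H$ by (2). If $\|z\|_\infty\le\ell$, induction in (1) gives
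$$\|V_h^z\|_\infty\le(H-h+1)(1+2H\ell)\le3H^2\ell=B/2.\qquad∎$$

**Lemma 10 (Transition errors).** *There are random variables $\Gamma_x\ge0$ for which the probability that (G1) holds and (G4) fails is at most $2NSKe^{-L}$.*

*Proof.* Write $\Sigma_{x,t}(f)=\sum_{i\le t}\big(f(s'_{x,i})-P_xf\big)$. For $f$ with values in $[0,b]$,
$$|(\hat P_x-P_x)f|=\frac{|\Sigma_{x,m_x}(f)-P_xf|}{m_x+1}\le\frac{|\Sigma_{x,m_x}(f)|+b}{m_x+1}.\tag{8}$$

*Algorithm 1.* Let $C_{x,t}(s')$ count the occurrences of $s'$ among the first $t$ entries of the stack of $x$. By Bernstein's inequality and a union bound, outside an event of probability $2NSKe^{-L}$,
$$|C_{x,t}(s')-tP_x(s')|\le\sqrt{2tP_x(s')L}+L\qquad\text{for all }x,\ s',\ t\le K.$$
Multiply by $|f(s')-P_xf|$, sum over $s'$, and apply Cauchy–Schwarz and then AM–GM. For all $f:\mathcal S\to[0,b]$ simultaneously,
$$|\Sigma_{x,t}(f)|\le\sqrt{2tSL\,\mathbb V_x(f)}+bSL\le\frac{t\,\mathbb V_x(f)}{16b}+9bSL.$$
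By (8) and Lemma 9, we may take $\Gamma_x=10SL$.

*Lazy variant.* We adapt the profile argument of Zhang et al. (2024). A *profile* is an array $(m_x^k)_{k\le K,\,x}$ that is nondecreasing in $k$ and whose entries are zero or powers of two at most $K$. It is determined by recording, for each $x$ and each power of two, the first episode (if any) in which $m_x^k$ is at least that power. Hence there are at most $(K+1)^{N(1+\log_2K)}\le e^{2NL^2}$ profiles.

Fix a deterministic profile. For each $k$, run (1) using the first $m_x^k$ entries of each stack, and form the resulting greedy policies and test functions. Because (1) runs backward, the test functions at step $h+1$ depend only on the Gaussian vectors and on the stacks of steps after $h$. Define
$$\Xi_x=\max_{f,\ 0\le t\le K,\ \pm}\left\{\pm\frac{\Sigma_{x,t}(f)}{16b}-\frac{t\,\mathbb V_x(f)}{(16b)^2}\right\}\ge0,$$
where $f$ ranges over the step-$(h+1)$ test functions of all $K$ episodes. The maximum has at most $2K(K+1)(J+2)\le e^{3L}$ terms.

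Condition on the Gaussian vectors and on the stacks of steps after $h$. The variables $\Xi_x$ at step $h$ are then independent, and (6) bounds the conditional mean of each $e^{\Xi_x}$ by $e^{3L}$. The variables at later steps are fixed by this conditioning. Integrating out step 1, then step 2, and so on, gives
$$\mathbb E\exp\Big(\sum_x\Xi_x\Big)\le e^{3NL}.$$
By Markov's inequality and a union bound, with probability at least $1-e^{-L}$ every profile satisfies
$$\sum_x\Xi_x\le3NL+2NL^2+L\le4NL^2.$$

The realized counts form a profile, and its test functions are those of the actual run. For that profile,
$$|\Sigma_{x,t}(f)|\le\frac{t\,\mathbb V_x(f)}{16b}+16b\,\Xi_x.$$
By (8), we may take $\Gamma_x=16\,\Xi_x+1$. ∎

**Lemma 11 (Good event).** $\mathbb P(\mathcal G)\ge1-\delta$.

*Proof.* By the Gaussian tail bound, (G1) fails with probability at most $2NK(J+1)e^{-2L}\le2NKe^{-L}$.

For (G2), fix an active $k$ and a triple whose action is optimal. The definition of $U$ gives $\mathbb E_xe^{\eta_k(U_h(s)-r-U_{h+1}(s'))}\le1$. Apply (7) to the stack of $x$ and take $t=m_x$. With probability at least $1-e^{-L}$,
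$$(m_x+1)\big(U_h(s)-\hat R_x-\hat P_xU_{h+1}\big)\le\frac L{\eta_k}+U_h(s)\le\frac{\lambda_k}{8\kappa}+H\le\frac{\lambda_k}{4\kappa}.$$
Together with (2), this gives (3). Given a history in $\mathcal C_k$, Lemma 4 shows that $j_k$ is undefined with probability at most $(2/3)^J\le e^{-L}$. So (G2) fails with probability at most $(N+1)Ke^{-L}$.

Condition (G3) is vacuous unless some episode is active, in which case $\Lambda\ge H$. Apply (6) and (7) to $r+V_{h+1}^*(s')\in[0,H]$ with $\theta=1/\Lambda$. Outside an event of probability $Ne^{-L}$, for all $x$ and $t$,
$$\sum_{i\le t}\big(r_{x,i}+V_{h+1}^*(s'_{x,i})-Q_h^*(s,a)\big)\le\frac{tv_x}\Lambda+L\Lambda.$$
At $t=m_x$, the left side equals $(m_x+1)\xi_x+Q_h^*(s,a)$, and (G3) follows.

Lemma 10 covers (G4). By Lemma 15, (G5) fails with probability at most $3Ne^{-L}$. The total failure probability is at most $10NSKe^{-L}\le\delta$. ∎

## Appendix D: Regret Decomposition

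The following theorem contains Theorems 1–3.

**Theorem 12.** *Let $\kappa\ge1$, and suppose that the optimal action is unique at no more than $\kappa^2$ pairs $(h,s)$. There is an absolute constant $C$ such that, with probability at least $1-\delta$,*
$$\mathrm{Reg}(K)\le\begin{cases}C\big(L^2\sqrt\kappa\,H\sqrt{SAT}+L^{5/2}H^3S^2A\big)&\text{for Algorithm 1},\\[2pt] CL^3\sqrt\kappa\,H\sqrt{SAT}&\text{for the lazy variant}.\end{cases}$$

We work on $\mathcal G$, and the rest of this appendix is deterministic. The tool for unrolling recursions is a quadratic correction, similar in spirit to the variance arguments of Lee and Oh (2025).

**Lemma 13.** *Let $\pi$ be a policy, let $g\ge0$, and let $f_h:\mathcal S\to[0,B]$ with $f_{H+1}=0$. Suppose that at every $x=(h,s,\pi_h(s))$,*
$$f_h(s)\le g(x)+P_xf_{h+1}+\frac{\mathbb V_x(f_{h+1})}{4B}.$$
*Then $f_1(s_1)\le2\sum_xd^\pi(x)g(x)$.*

*Proof.* The function $\rho(t)=t+t^2/(2B)$ is increasing and 2-Lipschitz on $[0,B]$. Hence
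$$\rho(f_h(s))\le\rho(P_xf_{h+1})+2g(x)+\frac{\mathbb V_x(f_{h+1})}{2B}=P_x(\rho\circ f_{h+1})+2g(x).$$
Unroll this along $\pi$ and use $f_1\le\rho\circ f_1$. ∎

### D.1 Bound on the Pessimism Term

**Proof of Lemma 5.** Put $z=Z^{k,j_k}$ and $W=W^{j_k}$. Since $z\in\mathcal O_k$, the pessimism term is at most $\epsilon_k+W_1(s_1)$.

Take $a=\pi_h^z(s)$. As $\tau$ is nondecreasing and 1-Lipschitz,
$$W_h(s)\le\big(Q_h^z(s,a)-\bar Q_h(s,a)\big)_+.$$
The right side vanishes if $x$ is clipped. Otherwise, (1) and (G1) bound it by $2\ell\sigma_x+\hat P_xW_{h+1}$. In either case, (G4) gives
$$W_h(s)\le2c_k(x)+P_xW_{h+1}+\frac{\mathbb V_x(W_{h+1})}{16B}.$$
By Lemma 9, we may apply Lemma 13 with the policy $\pi^z$. This gives $W_1(s_1)\le4\sum_x\tilde d^k(x)c_k(x)$. ∎

### D.2 Bound on the Estimation Term

**Proof of Lemma 6.** Take $a=\pi_h^k(s)$. Since $\tau$ fixes $V_h^{\pi^k}(s)$, we have $\Delta_h(s)\le\big(\bar Q_h(s,a)-V_h^{\pi^k}(s)\big)_+$.

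If $x$ is clipped, then $m_x+1\le2\lambda_k/H$, because $\lambda_k\ge H$. Thus $\sigma_x\ge H/2$ by (2), and $\Delta_h(s)\le H\le\ell\sigma_x$.

If $x$ is not clipped, (1) and the Bellman equations give
$$\bar Q_h(s,a)-V_h^{\pi^k}(s)=\sigma_xZ_x^{k,0}+\xi_x-(\hat P_x-P_x)G_{h+1}+\hat P_x\big(\bar V_{h+1}-V_{h+1}^{\pi^k}\big).$$
The last term is at most $\hat P_x\Delta_{h+1}$. Now use (G1), (G3) and $H\le B$, and apply (G4) to both $G_{h+1}$ and $\Delta_{h+1}$. In the clipped and unclipped cases alike,
$$\Delta_h(s)\le2c_k(x)+\frac{v_x}\Lambda+\frac{\mathbb V_x(G_{h+1})}{16H}+P_x\Delta_{h+1}+\frac{\mathbb V_x(\Delta_{h+1})}{16B}.$$
Lemma 13, followed by the variance bounds of Lemma 14, yields
$$\Delta_1(s_1)\le4\sum_xd^k(x)c_k(x)+\frac{10H^2}\Lambda+\frac{G_1(s_1)}4.\qquad∎$$

### D.3 Final Bound

**Proof of Theorem 12.** By (2) and $\ell\le2L$,
$$c_k(x)\le\frac{2LH}\Lambda+\frac{5L\Lambda+B\Gamma_x}{m_x^k+1}.$$
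Add Lemmas 5 and 6, and move $G_1(s_1)/4$ to the left. Both occupancies have total mass $H$, and $LH^2/\Lambda\le\epsilon_k$. So every active episode satisfies
$$(V_1^*-V_1^{\pi^k})(s_1)\le36\epsilon_k+6\sum_x\big(5L\Lambda+B\Gamma_x\big)\frac{d^k(x)+\tilde d^k(x)}{m_x^k+1}.$$
Inactive episodes satisfy this too, since their regret is at most $8\epsilon_k$.

Put $\mathcal R=\sqrt{\kappa H^3SAK}=\sqrt\kappa\,H\sqrt{SAT}$. The choice of $\lambda_k$ gives $\sum_k\epsilon_k\le2L\mathcal R$ and $N\Lambda=\mathcal R$. Sum over $k$ and apply (G5) separately to each $x$:
$$\mathrm{Reg}(K)\le72L\mathcal R+408L\Big(5L\mathcal R+B\sum_x\Gamma_x\Big).$$

For Algorithm 1, $B\sum_x\Gamma_x\le120L^{3/2}H^3S^2A$, which proves the first bound.

For the lazy variant, $B\sum_x\Gamma_x\le130L^2H^2SA$. If $T\ge H^2SA$, then $H^2SA\le\mathcal R$ and the second bound follows. If $T<H^2SA$, then $\mathrm{Reg}(K)\le T\le\mathcal R$. ∎

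**Proof of Theorems 1–3.** There are $HS$ pairs $(h,s)$, so $\kappa=\sqrt{HS}$ is admissible in Theorem 12 for every MDP. Listing each action twice gives an MDP with $2A$ actions in which no optimal action is unique, so $\kappa=1$ is admissible. Each policy of that MDP has the same value as the policy it executes in the original MDP, so the two regrets coincide. ∎

## Appendix E: Bounds on Individual Terms

### E.1 Bounds on the Variances

**Lemma 14.** *In every episode, $\sum_xd^k(x)\mathbb V_x(G_{h+1})\le2HG_1(s_1)$ and $\sum_xd^k(x)v_x\le5H^2$.*

*Proof.* Suppose $f_h:\mathcal S\to[0,H]$ satisfies $f_{H+1}=0$, and $f_h(s)\ge P_xf_{h+1}$ whenever $a=\pi_h^k(s)$. Take expectations over a trajectory $x_1,\dots,x_H$ of the fixed policy $\pi^k$:
$$\begin{aligned}\sum_xd^k(x)\mathbb V_x(f_{h+1})&=\mathbb E\sum_h\big[f_{h+1}(s_{h+1})^2-(P_{x_h}f_{h+1})^2\big]\\&\le\mathbb E\sum_h\big[f_h(s_h)^2-(P_{x_h}f_{h+1})^2\big]\\&\le2H\,\mathbb E\sum_h\big[f_h(s_h)-P_{x_h}f_{h+1}\big]=2Hf_1(s_1).\end{aligned}$$
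By the Bellman equations, both $f=G$ and $f=V^*$ qualify. The first choice gives the first claim. The second claim follows from the second choice and $v_x\le\frac12+2\mathbb V_x(V_{h+1}^*)$. ∎

### E.2 Bound on the Visit Counts

**Lemma 15.** *Condition (G5) fails with probability at most $3Ne^{-L}$.*

*Proof.* Let $X_k\in[0,1]$ be adapted, with conditional means $\mu_k$. By convexity, $\mathbb E[e^{X_k}\mid\mathcal F_{k-1}]\le e^{2\mu_k}$ and $\mathbb E[e^{-X_k}\mid\mathcal F_{k-1}]\le e^{-\mu_k/2}$. By (7), each of
$$\sum_kX_k\le2\sum_k\mu_k+L,\qquad\sum_k\mu_k\le2\sum_kX_k+2L\tag{9}$$
fails with probability at most $e^{-L}$.

Fix $x$, and let $q_k=\mathbb E[d^k(x)\mid\mathcal F_{k-1}]$. This is also the conditional probability that episode $k$ visits $x$. Suppose $k$ is active and $\mathcal C_k$ holds. By Lemma 4, the set $\mathcal O_k$ has Gaussian measure $p_k\ge1/3$, so
$$\mathbb E[\tilde d^k(x)\mid\mathcal F_{k-1}]=\sum_{j=1}^J(1-p_k)^{j-1}\,\mathbb E_Z\big[d^{\pi^Z}(x)\mathbf 1\{Z\in\mathcal O_k\}\big]\le3q_k.$$
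In all other cases $\tilde d^k=0$, and the same bound holds.

On every sample path,
$$\sum_k\frac{\mathbf 1\{\text{episode $k$ visits }x\}}{n_x^k+1}\le1+\log K\le L.$$
The second inequality in (9) therefore gives $\sum_kq_k/(n_x^k+1)\le4L$. Two applications of the first inequality then give
$$\sum_k\frac{d^k(x)}{n_x^k+1}\le9L,\qquad\sum_k\frac{\tilde d^k(x)}{n_x^k+1}\le25L.$$
Both versions of the algorithm have $n_x^k+1\le2(m_x^k+1)$, so (G5) holds at $x$. A union bound over the three inequalities and the $N$ triples completes the proof. ∎
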